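\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\def\bc{{\mathbb C}}
\def\br{{\mathbb R}}
\def\bz{{\mathbb Z}}
\def\cd{{\mathcal D}}
\def\cf{{\mathcal F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\begin{document}
\noindent{\LARGE\textbf{\textsf{On the pairing rank of monotone metrics}}}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
By a theorem of Hasegawa and Petz, completed by Gibilisco and Isola, a monotone metric induced by one pair of functions is a Wigner-Yanase-Dyson metric. We characterise, for every $r$, the monotone metrics induced by $r$ pairs of complex-valued functions. We prove that the infimum of their distortions from the Bures metric is $1+(1+o(1))(\log r/r)^2$ as $r\to\infty$. We also show that the least dimension of a unitarily covariant pairing inducing a given monotone metric on $n\times n$ density matrices is asymptotic to $rn^2$ if exactly $r$ pairs are needed, and is of order $n^3$ if no finite number suffices.

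Key words and phrases: Monotone metrics, Wigner-Yanase-Dyson information, Bures metric, exponential polynomials.
\end{abstract}

\section{Introduction}

Among the monotone metrics classified by Petz (1996), the Wigner-Yanase-Dyson (WYD) metrics are those of the paired form
$$
\Tr(D_\rho\varphi(A)\cdot D_\rho\chi(B)),
$$
where $\varphi,\chi$ are real functions acting by functional calculus. This was proved by Hasegawa and Petz (1997) under a boundary condition, which Gibilisco and Isola (2004) removed. Jen\v cov\'a (2003) and Grasselli (2004) obtained related characterisations in terms of dual connections. Requiring $\varphi=\chi$ leaves only the Wigner-Yanase (WY) metric (Gibilisco and Isola (2003)).

The smallest monotone metric, that of Bures, is far from this family. The nearest member is the WY-metric, and the constant in
$$
g^{\rm Bures}\le g^{\rm WY}\le 2\,g^{\rm Bures}
$$
cannot be lowered (see Luo (2004), Gibilisco et al.\ (2009)). The last section of Gibilisco and Isola (2004) discusses, after Hasegawa (2003), how to fill this gap with metrics that are not paired.

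Here we ask how much of the gap can be covered if the pairing is kept, but $r$ pairs of functions, possibly complex-valued, are allowed. We call the least number of pairs inducing a metric its \emph{pairing rank}. We first extend the characterisation theorem to all ranks: monotone metrics of finite rank correspond to non-negative exponential polynomials (Theorem \ref{char}). The Bures metric has infinite rank. Our main result (Theorem \ref{main}) is that the best constant $\Delta_r$ in $g\le\Delta_r\,g^{\rm Bures}$, taken as an infimum over monotone metrics $g$ of rank at most $r$, satisfies
$$
\Delta_r=1+(1+o(1))\Big(\frac{\log r}{r}\Big)^2 .
$$
Equivalently, the number of pairs needed by a monotone metric within a factor $1+\eps$ of the Bures metric is asymptotic to $\log(1/\eps)/(2\sqrt\eps)$. The bound is attained by explicit embeddings built from complex powers $\rho^{1/2+ib}$. It measures the cost of monotonicity, because $O(\log^2(1/\eps))$ pairs are enough if the approximating metric need not be monotone (Proposition \ref{free}).

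The rank also governs pairings that do not come from functional calculus. The least dimension of a unitarily covariant pairing inducing a monotone metric of rank $r\le\infty$ on $n\times n$ density matrices, $n\geq6$, is $n^2\min\{r,n\}$ up to absolute constant factors (Theorem \ref{cov}).

Several tools are borrowed. The integral representation of monotone metrics is taken from Hansen (2008) and Hiai et al.\ (2013), and the representing measure of the WYD-metrics with $0<p<1$ is computed in the first of these papers. The scalar embeddings $x\to x^{1/2+ib}$ are the spirals of Fuglede (2005). The use of Blaschke products in Lemma \ref{blaschke} follows the lower bounds for quadrature in Hardy spaces (see Andersson (1980), Sugihara (1997)).

Section 2 introduces the rank, section 3 describes the metrics for which it is finite, and section 4 deals with covariant pairings. Section 5 prepares two results of Fourier analysis, which are used in section 6 to prove the main theorem.

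\section{The pairing rank}

Let $M_n$ be the $n\times n$ complex matrices and $\cd^1_n$ the strictly positive density matrices. Let $\cf$ be the class of operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. By Petz (1996) the normalised monotone metrics are
$$
g^f_\rho(A,B)=\Tr(A\cdot c_f(L_\rho,R_\rho)(B)),\qquad c_f(x,y)=\frac1{yf(x/y)},\qquad f\in\cf .
$$
Here $A,B$ are self-adjoint and traceless, and $L_\rho,R_\rho$ denote left and right multiplication by $\rho$. The largest element of $\cf$ is $f_{\rm Bures}(x)=(1+x)/2$.

Set $f(0):=\lim_{x\to0^+}f(x)\le\frac12$. For $x\le1$ concavity gives $f(x)\ge(1-x)f(0)+x\ge(1+x)f(0)$. By symmetry $f(x)\geq(1+x)f(0)$ for all $x$, so that
\begin{equation}\label{dist}
g^{\rm Bures}\le g^f\le\frac1{2f(0)}\,g^{\rm Bures}.
\end{equation}
Both constants are optimal, as one sees from $x=1$ and $x\to0$. We call $1/(2f(0))\in[1,\infty]$ the \emph{distortion} of $g^f$.

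\begin{Def}
The \emph{pairing rank} $r(f)$ is the least $r$ for which there are ${\mathcal C}^1$ functions $\varphi_j,\chi_j:(0,\infty)\to\bc$, $1\le j\le r$, such that
\begin{equation}\label{pair}
g^f_\rho(A,B)=\sum_{j=1}^r\Tr(D_\rho\varphi_j(A)\cdot D_\rho\chi_j(B))
\end{equation}
on $\cd^1_n$ for every $n$. If there is no such $r$ we set $r(f)=\infty$.
\end{Def}

When $\chi_j=\overline{\varphi_j}$, the right side is the pull-back of the Hilbert-Schmidt scalar product of $M_n^r$.

In an eigenbasis of $\rho$, the map $D_\rho\varphi$ multiplies matrix entries by the divided differences of $\varphi$ at the eigenvalues (see Bhatia (1997)). Put $k_f(x,y):=(x-y)^2c_f(x,y)$. Then (\ref{pair}), with $n=3$, implies
\begin{equation}\label{scalar}
k_f(x,y)=\sum_{j=1}^r(\varphi_j(x)-\varphi_j(y))(\chi_j(x)-\chi_j(y))
\end{equation}
for $x+y<1$. Conversely, if (\ref{scalar}) holds for all $x,y>0$ then (\ref{pair}) holds.

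By homogeneity $k_f(e^s,e^u)=e^{(s+u)/2}K_f(s-u)$, where
$$
K_f(t):=4\sinh^2(t/2)\,\frac{e^{t/2}}{f(e^t)}
$$
is even and real analytic. We set $Q_f:=K_f''-\frac14K_f$. Then $Q_f(0)=2$ and
\begin{equation}\label{green}
K_f(t)=2\int_0^t\sinh\Big(\frac{t-u}2\Big)Q_f(u)\,du .
\end{equation}

An \emph{exponential polynomial} is a finite sum $w(u)=\sum_aP_a(u)e^{au}$, with distinct exponents $a\in\bc$ and non-zero polynomials $P_a$. Its \emph{order} is $\ord w:=\sum_a(1+\deg P_a)$. All other functions have order $\infty$. The translates of $w$ span the same space as the functions $u^je^{au}$, $j\le\deg P_a$. For any smooth function, the order is the dimension of the span of its translates; this is the classical solution of the Levi-Civita equation (see Acz\'el (1966)). Since the space $L^1(e^{-b|u|}du)$ is translation invariant, an exponential polynomial satisfies
\begin{equation}\label{strip}
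\int|w(u)|e^{-b|u|}du<\infty\quad\Longrightarrow\quad|\re a|<b\ \hbox{ for every exponent }a.
\end{equation}

By the rank of a kernel $G(x,y)$ we mean the dimension of the span of the functions $G(\cdot,y)$.

\begin{Prop}\label{rank}
The kernel $G(x,y):=\frac12(k_f(x,1)+k_f(y,1)-k_f(x,y))$ has rank $\ord Q_f$, and $r(f)=\lceil\frac12\ord Q_f\rceil$.
\end{Prop}
\begin{proof}
Let $d=\ord Q_f$. One has
$$
\partial_s\partial_u\,G(e^s,e^u)=\tfrac12e^{(s+u)/2}Q_f(s-u),
$$
and the right side has rank $d$. Since $G$ vanishes for $x=1$ and for $y=1$, it is recovered by integration and has rank $d$ too.

If (\ref{pair}) holds then, for $x,y<\frac12$,
$$
2\,\partial_x\partial_yG(x,y)=\sum_{j=1}^r\big(\varphi_j'(x)\chi_j'(y)+\chi_j'(x)\varphi_j'(y)\big).
$$
The rank of an analytic kernel does not drop on an open square, so $d\le2r$.

Conversely let $d<\infty$. Diagonalising, we write $G(x,y)=\sum_{l=1}^dv_l(x)v_l(y)$ with analytic complex-valued $v_l$, and we set $v_{d+1}=0$. Then
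$$
k_f(x,y)=G(x,x)-2G(x,y)+G(y,y)=\sum_l(v_l(x)-v_l(y))^2 .
$$
This is (\ref{scalar}) with $\varphi_j=v_{2j-1}+iv_{2j}$ and $\chi_j=v_{2j-1}-iv_{2j}$, $j\le\lceil d/2\rceil$.
\end{proof}

\begin{Ex}\label{basic}
For the WYD-function $f_p(x)=p(1-p)\frac{(x-1)^2}{(x^p-1)(x^{1-p}-1)}$ and $a=p-\frac12$ one has
$$
K(t)=2\,\frac{\cosh(t/2)-\cosh(at)}{\frac14-a^2},\qquad Q(t)=2\cosh(at),
$$
with limits understood for $p=0,1$. The WY-metric is the case $a=0$. For the Bures metric
$$
K_{\rm Bures}(t)=4\cosh(t/2)-4\sech(t/2),\qquad Q_{\rm Bures}(t)=2\sech^3(t/2).
$$
The family used by Hasegawa (2003) to fill the gap is $((1+x^{1/q})/2)^q$, $1\le q\le2$. It has $K(t)=4\sinh^2(t/2)\cosh^{-q}(t/2q)$. For $q<2$ this is unbounded as $t\to i\pi q$, hence not entire. So all these metrics have infinite rank, except the WY-metric $q=2$. The Bures metric is the case $q=1$.
\end{Ex}

\section{Monotone metrics of finite rank}

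The formula
$$
\frac1{f(x)}=\int_{[0,1]}\frac{1+s}2\Big(\frac1{x+s}+\frac1{1+sx}\Big)dm(s)
$$
is a bijection between $\cf$ and the probability measures $m$ on $[0,1]$ (Hiai et al.\ (2013), Theorems 2.3 and 2.4). With $s=e^{-|u|}$ it becomes
\begin{equation}\label{rep}
\frac1{f(x)}=\beta\,\frac{1+x}{2x}+\int_\br\frac{1+e^u}{x+e^u}\,d\nu(u),
\end{equation}
where $\beta\ge0$, $\nu$ is an even positive measure, and $\beta+\nu(\br)=1$. If $\beta>0$ then $f(0)=0$. If $\beta=0$, monotone convergence gives
\begin{equation}\label{zero}
\frac1{2f(0)}=\int\cosh^2(u/2)\,d\nu(u).
\end{equation}

\begin{Thm}\label{char}
A function $f\in\cf$ has finite pairing rank if and only if
$$
d\nu(u)=w(u)\sech^3(u/2)\,du
$$
for an even exponential polynomial $w\ge0$. In this case $r(f)=\lceil\frac12\ord w\rceil$ if $\beta=0$, and $r(f)=\lceil\frac12\ord w\rceil+1$ if $\beta>0$.
\end{Thm}
\begin{proof}
Suppose $r(f)<\infty$. Then $Q_f$, and therefore $K_f$, is an exponential polynomial. Hence $1/f(x)=\sqrt x\,K_f(\log x)/(x-1)^2$ extends continuously from the upper half-plane to $(-\infty,0)$. The Stieltjes inversion formula, applied to (\ref{rep}), shows that $\nu$ has the stated form, with
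$$
w(u)=-\frac1{16\pi}\big(K_f(u+i\pi)+K_f(u-i\pi)\big).
$$

Conversely let $\nu$ have this form. By (\ref{strip}) the exponents of $w$ lie in $|\re a|<\frac32$. From (\ref{rep}) one gets $K_f=\beta(\cosh(3t/2)-\cosh(t/2))+K[w]$, where
$$
K[w](t):=\int\frac{4\sinh^2(t/2)\,w(u)}{\cosh^2(u/2)\cosh((t-u)/2)}\,du .
$$
We use the identities
$$
\sinh^2\frac t2=\cosh\frac{t+u}2\cosh\frac{t-u}2-\cosh^2\frac u2,\qquad
\int e^{au}\sech\frac u2\,du=\frac{2\pi}{\cos\pi a},
$$
the second being valid for $|\re a|<\frac12$. For such $a$ they give
\begin{equation}\label{cosh}
K[\cosh(a\,\cdot)](t)=\frac{8\pi}{\cos\pi a}\big(\cosh(t/2)-\cosh(at)\big).
\end{equation}
Therefore
\begin{equation}\label{gamma}
\Big(\frac{d^2}{dt^2}-\frac14\Big)K[\cosh(a\,\cdot)]=\gamma(a)\cosh(at),\qquad
\gamma(a):=8\pi\,\frac{\frac14-a^2}{\cos\pi a}.
\end{equation}
On the strip $|\re a|<\frac32$ the function $\gamma$ is even, holomorphic and without zeros, and (\ref{gamma}) extends to this strip by analytic continuation. An even exponential polynomial is a linear combination of functions $\partial_a^j\cosh(au)$. So, differentiating (\ref{gamma}) in $a$, we obtain
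$$
Q_f=\gamma(d/dt)\,w+2\beta\cosh(3t/2).
$$
The operator $\gamma(d/dt)$ sends $t^je^{at}$ to $\partial_a^j(\gamma(a)e^{at})$, and thus preserves exponents and degrees. Hence $\ord Q_f$ equals $\ord w$ if $\beta=0$, and $\ord w+2$ if $\beta>0$. Proposition \ref{rank} gives the conclusion.
\end{proof}

\begin{Rem}\label{one}
A non-negative even exponential polynomial of order at most two is a multiple of $\cosh(au)$ with $a$ real. So $r(f)=1$ exactly when $Q_f=2\cosh(at)$ with $-\frac32\le a\le\frac32$, the end points corresponding to $\beta=1$. We recover the list $f_p$, $p\in[-1,2]$, of Hasegawa and Petz (1997) and Gibilisco and Isola (2004). In particular, complex values add nothing in rank one.
\end{Rem}

\begin{Ex}\label{trig}
Let $\beta=0$ and $w(u)=\sum_{j=0}^{r-1}\alpha_j\cos(b_ju)$, where $\alpha_j\ge0$, $b_j\in\br$, $w\ge0$ and $\int w(u)\sech^3(u/2)du=1$. By (\ref{cosh}) the corresponding $f\in\cf$ satisfies
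\begin{equation}\label{spiral}
k_f(x,y)=\sum_{j=0}^{r-1}\omega_j\,\big|x^{\frac12+ib_j}-y^{\frac12+ib_j}\big|^2,\qquad\omega_j=\frac{4\pi\alpha_j}{\cosh\pi b_j}.
\end{equation}
So $g^f$ is the pull-back of the Hilbert-Schmidt scalar product by the map $\rho\to(\sqrt{\omega_j}\,\rho^{1/2+ib_j})_j$. Moreover $Q_f(t)=\sum\alpha_j\gamma(ib_j)\cos(b_jt)\le Q_f(0)=2$, and then (\ref{green}) gives $g^f\le g^{\rm WY}$. Already in rank two one enters the gap: if $w$ is proportional to $1+\cos(bu)$, $b>0$, then
$$
f(0)=\frac14+\frac{b^2}{1+\cosh\pi b}>\frac14=f_{1/2}(0).
$$
\end{Ex}

\section{Covariant pairings}

The pull-back of a duality pairing is defined in Gibilisco and Isola (2004) for general maps. We now retain from functional calculus only its unitary covariance.

\begin{Def}
Let $N_n(f)$ be the least dimension of a complex representation $V$ of $U(n)$ for which there are ${\mathcal C}^1$ maps $\varphi:\cd_n^1\to V$ and $\chi:\cd^1_n\to V^*$ satisfying
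$$
\varphi(U\rho U^*)=U\cdot\varphi(\rho),\qquad\chi(U\rho U^*)=U\cdot\chi(\rho)
$$
and $g^f_\rho(A,B)=\langle D_\rho\varphi(A),D_\rho\chi(B)\rangle$. No relation is required between different values of $n$.
\end{Def}

\begin{Thm}\label{cov}
For $f\in\cf$ and $n\ge6$,
$$
(n^2-1)\min\{r(f),\tfrac n2-1\}\le N_n(f)\le n^2\min\{r(f),2n\}.
$$
In particular $N_n(f)/n^2\to r(f)$, and $N_n(f)$ is of order $n^3$ if $r(f)=\infty$.
\end{Thm}
\begin{proof}
\emph{Lower bound.} Decompose $V$ into irreducible summands, and $V^*$ accordingly. If $\rho={\rm diag}(\lambda_1,\dots,\lambda_n)$ then $\varphi(\rho)$ and $\chi(\rho)$ are fixed by the diagonal unitaries. So only summands having zero as a weight are involved.

The highest weight of such a summand has partial sums $S_0,\dots,S_n$ forming a concave sequence of integers with $S_0=S_n=0$. There are three cases:

a) all $S_j$ vanish, and the summand is trivial;

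b) $S_j=1$ for $0<j<n$, and the summand is the adjoint representation on traceless matrices;

c) $S_1,S_{n-1}\ge1$ and $S_j\ge2$ for $2\le j\le n-2$.

\noindent In case c) the highest weight dominates $(1,1,0,\dots,0,-1,-1)$, so all permutations of this vector are weights (Humphreys (1972), \S21.3). Then $\dim V\ge\binom n2\binom{n-2}2\ge(n^2-1)(\frac n2-1)$. We may therefore suppose that c) does not occur.

Let $q$ be the number of adjoint summands, each identified with its dual by the trace. The components $v^m,z^m$ of $\varphi(\rho),\chi(\rho)$ in these summands are diagonal matrices. Take $A=B=i[H,\rho]$, where $H=E_{jl}+E_{lj}$ and $E_{jl}$ are the matrix units. By covariance the corresponding components of the derivatives are $i[H,v^m]$ and $i[H,z^m]$, and the other summands contribute nothing. Hence
$$
k_f(\lambda_j,\lambda_l)=\sum_{m=1}^q(v^m_{jj}-v^m_{ll})(z^m_{jj}-z^m_{ll}).
$$
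It follows that the matrix with entries $k_f(\lambda_j,\lambda_n)+k_f(\lambda_l,\lambda_n)-k_f(\lambda_j,\lambda_l)$ has rank at most $2q$. By homogeneity, every matrix $(G(x_j,x_l))$ of size at most $n-1$ has rank at most $2q$, where $G$ is the kernel of Proposition \ref{rank}.

Suppose $q<\frac n2-1$. Among these matrices choose an invertible one, $\Gamma$, of largest size $e$; then $e\le2q\le n-3$. Adding two arbitrary points $x,y$ does not increase the rank, because the rank of a symmetric matrix is attained on an invertible principal submatrix. Hence $G(x,y)=\sum G(x,x_j)(\Gamma^{-1})_{jl}G(x_l,y)$. So $G$ has rank at most $2q$, and $r(f)\le q$. Since $\dim V\ge q(n^2-1)$, the lower bound follows.

\emph{Upper bound.} Clearly $N_n(f)\le r(f)n^2$, so we must show $N_n(f)\le2n^3$. The coefficients of $P(x)=\det(x-\rho)$ are polynomials in $p=(p_1,\dots,p_n)$, where $p_l=\Tr\rho^l$. By (\ref{rep}), $G$ is holomorphic for $\re x,\re y>0$. Division by $P$ in each variable gives
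$$
G(x,y)=\sum_{m,m'=0}^{n-1}b_{mm'}x^my^{m'}+P(x)W_1(x,y)+P(y)W_2(x,y).
$$
By Hermite's contour formula, $b_{mm'},W_1,W_2$ depend holomorphically on $p$ as long as the roots of $P$ have positive real part.

Let $h$ be the bilinear form induced by the $n-1$ pairs of maps $\rho^m$ and $\sum_{m'}b_{mm'}(p)\rho^{m'}$, $1\le m<n$. Recall that $(x-y)^2c_f(x,y)=G(x,x)-2G(x,y)+G(y,y)$, so $c_f(x,x)=\partial_1\partial_2G(x,x)$. At a diagonal $\rho$ with simple spectrum, the off-diagonal entries of $A,B$ therefore cancel in $g^f-h$, and
$$
(g^f-h)(A,B)=\sum_jP'(\lambda_j)W(\lambda_j)A_{jj}B_{jj}-\sum_{m,m'}m\Tr(\rho^{m+m'-1}A)\,db_{mm'}(B),
$$
where $W(x)=\partial_2W_1(x,x)+\partial_1W_2(x,x)$.

Differentiating $P(\lambda_j)=0$ gives $P'(\lambda_j)A_{jj}=-\sum_l(\partial_{p_l}P)(\lambda_j)\,dp_l(A)$. Moreover, for $F$ holomorphic in $(x,p)$, division by $P$ shows that $B\to\Tr(F(\rho,p)B)$ is a combination of the $dp_l$ with coefficients holomorphic in $p$. Thus
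$$
g^f-h=\sum_{l,l'}a_{ll'}(p)\,dp_l\otimes dp_{l'}
$$
with holomorphic $a_{ll'}$. By covariance and continuity this holds on all of $\cd^1_n$.

Now take symmetric parts. That of $h$ is induced by $2(n-1)$ pairs of $M_n$-valued maps. By polarisation, the rest is a sum of at most $n^2$ terms $a\,d\tau\otimes d\tau$, with $a,\tau$ smooth invariant functions. Each term is induced by two scalar pairs, since
$$
-2a\,d\tau\otimes d\tau=d(ae^\tau)\otimes d(e^{-\tau})+d(ae^{-\tau})\otimes d(e^\tau).
$$
The total dimension is at most $2(n-1)n^2+2n^2=2n^3$.
\end{proof}

\section{Characteristic functions and Blaschke products}

Bohman (1960) proved that if the characteristic function of a distribution vanishes outside $[-R,R]$, then its variance is at least $\pi^2/R^2$, and that this is sharp. We need the same bound with the interval replaced by an arbitrary set of the same measure. The proof combines a greedy packing, as used for Tur\'an's problem (see Kolountzakis and R\'ev\'esz (2006)), with a count of dimensions in the spirit of Landau (1967).

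\begin{Prop}\label{support}
Let $\mu$ be an even probability measure on $\br$ with $\int u^2d\mu\le1$, and let $\Psi(\xi)=\int e^{i\xi u}d\mu(u)$. Then the set $\{\Psi\ne0\}$ has Lebesgue measure at least $2\pi$.
\end{Prop}
\begin{proof}
The function $\Psi$ is real, even and ${\mathcal C}^2$. By Taylor's formula, $\Psi''$ vanishes at every non-isolated zero of $\Psi$. So the open set
$$
S:=\{\xi>0:\ \Psi(\xi)\ne0\hbox{ or }\Psi''(\xi)\ne0\}
$$
differs from $\{\xi>0:\Psi(\xi)\ne0\}$ by a countable set. Suppose that its measure $R$ is less than $\pi$, and fix $1<\theta<\theta'<\pi/R$.

Let $\xi_0=0$, and let $\xi_{j+1}$ be the least point of $(\xi_j,\infty)\setminus\bigcup_{l\le j}(\xi_l+S)$. This point exists because $S$ is open, has finite measure and contains an interval $(0,\delta)$. Apart from finitely many points, $[0,\xi_j]$ is covered by $j$ translates of $S$, so $\xi_j\le jR$. By construction, $\Psi$ and $\Psi''$ vanish at $\xi_j-\xi_l$ for $j\ne l$.

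Given an integer $J\geq1$, set $h=\theta'/J$ and
$$
\psi(u)=\sum_{j=0}^{2J-1}a_je^{i(\xi_j-JR)u},\qquad\sum|a_j|^2=1 .
$$
We choose the $2J$ coefficients so that $\psi(mh)=0$ for the $2J-1$ integers $m$ with $|m|<J$. The cross terms vanish in both integrals below, so $\int|\psi|^2d\mu=1$ and $\int u^2|\psi|^2d\mu=\int u^2d\mu\le1$. Therefore
\begin{equation}\label{big}
\theta^2-1\le\int(\theta^2-u^2)|\psi|^2d\mu\le\theta^2\max_{|u|\le\theta}|\psi(u)|^2 .
\end{equation}

Take a Schwartz function $\zeta$ such that $\int\zeta(v)e^{-i\xi v}dv$ equals $1$ for $|\xi|\le\theta'R$ and $0$ for $|\xi|\ge\pi$. Since $h|\xi_j-JR|\le\theta'R$, Poisson summation gives
$$
\psi(u)=\sum_{m\in\bz}\psi(mh)\,\zeta(u/h-m).
$$
For $|u|\le\theta$ and $|m|\ge J$ one has $|u/h-m|\ge(1-\theta/\theta')|m|$. As $|\psi|\le\sqrt{2J}$, we get
$$
\max_{|u|\le\theta}|\psi(u)|\le C\sqrt{J}\sum_{m\ge J}m^{-2}
$$
with $C$ independent of $J$. For large $J$ this contradicts (\ref{big}).
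\end{proof}

\begin{Lem}\label{blaschke}
Let $w$ be an exponential polynomial with exponents in $|\re a|<\frac12$. There is a continuous function $\Theta:\br\to[0,1]$ with
$$
\int\log\frac1{\Theta(\xi)}\,d\xi\le\pi\ord w
$$
such that, for every $\eta\in\br$, the function $H_\eta(u):=\int\Theta(\xi)e^{-(\xi-\eta)^2}e^{-i\xi u}d\xi$ satisfies
$$
|H_\eta(u)|\le3e^{-|u|/2},\qquad\int w(u)H_\eta(u)\,du=0 .
$$
\end{Lem}
\begin{proof}
Write $w(u)=\sum_zP_z(u)e^{izu}$ with $|\im z|<\frac12$, and set
$$
\Theta:=\prod_z(\Theta_z\Theta_{\bar z})^{1+\deg P_z},\qquad\Theta_z(\xi):=\frac{e^{\pi\xi}-e^{\pi z}}{e^{\pi\xi}+e^{\pi\bar z}} .
$$
Each $\Theta_z$ is holomorphic near the closed strip $|\im\xi|\le\frac12$ and is bounded by $1$ on it. For real $\xi$ and $z=x+iy$,
$$
\Theta_z(\xi)\Theta_{\bar z}(\xi)=\frac{\cosh\pi(\xi-x)-\cos\pi y}{\cosh\pi(\xi-x)+\cos\pi y}\ge\tanh^2\frac{\pi(\xi-x)}2 .
$$
The first assertion follows, because $\int_\br\log\coth^2(\pi\xi/2)\,d\xi=\pi$.

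Moving the line of integration to $\im\xi=\pm\frac12$ gives $|H_\eta(u)|\le e^{1/4}\sqrt\pi\,e^{-|u|/2}\le3e^{-|u|/2}$. By Fourier inversion and analytic continuation,
$$
\int H_\eta(u)e^{i\xi u}du=2\pi\,\Theta(\xi)e^{-(\xi-\eta)^2},\qquad|\im\xi|<\tfrac12 .
$$
The right side vanishes at each $z$ together with its first $\deg P_z$ derivatives. Hence $\int wH_\eta=0$.
\end{proof}

\section{The main result}

\begin{Def}
$\displaystyle\Delta_r:=\inf\Big\{\frac1{2f(0)}:\ f\in\cf,\ r(f)\le r\Big\}$.
\end{Def}

By Remark \ref{one}, $\Delta_1=2$.

\begin{Thm}\label{main}
As $r\to\infty$,
$$
\Delta_r=1+(1+o(1))\Big(\frac{\log r}r\Big)^2 .
$$
The same asymptotic distortion is attained by monotone metrics $g^f\le g^{\rm WY}$ which are pull-backs of the Hilbert-Schmidt scalar product by maps
$$
\rho\to\Big(\sqrt{\omega_j}\,\rho^{\frac12+\frac{i\pi j}{2\log r}}\Big)_{0\le j<r},\qquad\omega_j>0 .
$$
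\end{Thm}
\begin{proof}
Let $f$ have finite rank and $f(0)>0$. Then $\beta=0$. With $w$ as in Theorem \ref{char}, equation (\ref{zero}) shows that
$$
d\mu(u):=2f(0)\,w(u)\sech(u/2)\,du
$$
is an even probability measure. Since $\nu(\br)=1$,
\begin{equation}\label{eps}
\eps:=1-2f(0)=\int\tanh^2(u/2)\,d\mu(u)>0 .
\end{equation}
The distortion is $1/(1-\eps)$. So we must prove that the infimum of $\eps$ over $r(f)\le r$ is asymptotic to $(\log r/r)^2$.

\bigskip\noindent\emph{Lower bound}\medskip

Suppose that, for some $\kappa\in(0,1)$ and along a sequence $r\to\infty$, there are functions $f$ with
\begin{equation}\label{absurd}
r(f)\le r,\qquad\sqrt\eps\le\kappa\,\frac{\log r}r .
\end{equation}
The dependence of $f,w,\mu,\eps$ on $r$ is not displayed.

Let $\tilde\mu$ be the image of $\mu$ under $u\to u/(2\sqrt\eps)$. By (\ref{eps}) one has $\int\eps^{-1}\tanh^2(\sqrt\eps\,v)\,d\tilde\mu(v)=1$. So $\limsup\int\min\{v^2,T\}\,d\tilde\mu\le1$ for every $T>0$. Passing to a subsequence, $\tilde\mu$ converges weakly to an even probability measure with second moment at most $1$. Let $\Psi$ be the characteristic function of the limit, and define
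$$
\Phi(\xi):=\int_{|u|\le1}e^{-i\xi u}\cosh(u/2)\,d\mu(u).
$$
Then $\Phi$ is real and $|\Phi|\le2$. By (\ref{eps}), $\mu(|u|>1)\le5\eps$ and $\int_{|u|\le1}(\cosh(u/2)-1)d\mu=O(\eps)$. Thus $\Phi$ differs from the characteristic function of $\mu$ by $O(\eps)$ uniformly, and
\begin{equation}\label{limit}
\Phi\Big(\frac\xi{2\sqrt\eps}\Big)\to\Psi(\xi)\qquad\hbox{uniformly on compact sets.}
\end{equation}

By Theorem \ref{char}, $\ord w\le2r$. By (\ref{strip}), the exponents of $w$ lie in $|\re a|<\frac12$. Take $\Theta$ and $H_\eta$ from Lemma \ref{blaschke}. The function $H_\eta(u)\cosh(u/2)$ is bounded by $3$ and has $\mu$-integral zero. Its integral over $|u|\le1$ is therefore at most $15\eps$ in modulus, that is
\begin{equation}\label{test}
\Big|\int\Theta(\xi)\,\Phi(\xi)\,e^{-(\xi-\eta)^2}d\xi\Big|\le15\eps\qquad\forall\eta\in\br .
\end{equation}

Fix $\kappa'\in(\kappa,1)$. By Proposition \ref{support} there is a finite union $E$ of disjoint compact intervals, of total length at least $2\pi\kappa'$, on which $\Psi\ne0$. Choose $\delta>0$ such that $|\Psi|\ge2\delta$ within distance $\delta$ of $E$.

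Let $r$ be large and $2\sqrt\eps\,\eta\in E$. By (\ref{limit}), $\Phi$ has constant sign and modulus at least $\delta$ on the interval $|\xi-\eta|\le\delta/(2\sqrt\eps)$. Because of the Gaussian factor, the complement of this interval contributes $o(\eps)$ to (\ref{test}), uniformly in $\eta$. Since $\Theta\ge0$, it follows that
$$
\frac\delta e\int_\eta^{\eta+1}\Theta(\xi)\,d\xi\le16\eps .
$$
Jensen's inequality now gives
$$
\int_\eta^{\eta+1}\log\frac1{\Theta(\xi)}\,d\xi\ge\log\frac1\eps-\log\frac{16e}\delta .
$$
The set $E/(2\sqrt\eps)$ contains at least $\pi\kappa'/\sqrt\eps-O(1)$ non-overlapping unit intervals. Summing over them, and using Lemma \ref{blaschke} and (\ref{absurd}), we obtain
$$
2\pi r\ge\Big(\frac{\pi\kappa'}{\sqrt\eps}-O(1)\Big)\Big(\log\frac1\eps-O(1)\Big)\ge(1-o(1))\,\frac{\kappa'}\kappa\,2\pi r .
$$
This is a contradiction.

\bigskip\noindent\emph{Upper bound}\medskip

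We use the Fej\'er-Korovkin kernel. Let $r\ge2$, let $s_j=\sin\frac{j\pi}{r+1}$ for $1\le j\le r$ and $s_j=0$ otherwise, and set
$$
F(\theta):=\frac2{r+1}\Big|\sum_js_je^{ij\theta}\Big|^2 .
$$
This is a non-negative cosine polynomial of degree $r-1$, with positive coefficients and mean $1$. Write ${\mathbb E}$ for integration against $F(\theta)d\theta/2\pi$ on $[-\pi,\pi]$.

For $1\le j\le r$ one has $s_{j-1}+s_{j+1}=2s_j\cos\frac\pi{r+1}$. The only other non-zero second differences of $(s_j)$ are those at $j=0$ and $j=r+1$, and both equal $s_1$. So Parseval's identity gives
$$
{\mathbb E}|1-e^{i\theta}|^2=2-2\cos\frac\pi{r+1},\qquad{\mathbb E}|1-e^{i\theta}|^4=O(r^{-3}).
$$
As $\theta^2\le|1-e^{i\theta}|^2+C|1-e^{i\theta}|^4$ on $[-\pi,\pi]$, the variable $X:=\theta/\pi\in[-1,1]$ satisfies
\begin{equation}\label{moment}
{\mathbb E}X^2\le r^{-2}+O(r^{-3}).
\end{equation}

Put $\ell=\log r$ and let $w(u)$ be the multiple of $F(\pi u/2\ell)$ normalised as in Example \ref{trig}. The resulting metric is monotone, lies below $g^{\rm WY}$ and has the stated form. Splitting (\ref{eps}) into periods, that is writing $u/2=\ell(X+2m)$, we have
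$$
\eps=\frac{\sum_{m\in\bz}{\mathbb E}\,\big[\tanh^2(\ell(X+2m))\sech(\ell(X+2m))\big]}{\sum_{m\in\bz}{\mathbb E}\sech(\ell(X+2m))} .
$$
The denominator is at least $1-\frac12\ell^2\,{\mathbb E}X^2$. In the numerator, the term $m=0$ is at most $\ell^2\,{\mathbb E}X^2$. For $m\ne0$,
$$
\sech(\ell(X+2m))\le4r^{-2|m|}\cosh(\ell X)\le4r^{-2|m|}(1+rX^2).
$$
By (\ref{moment}) these terms add up to $O(r^{-2})$. Hence $\eps\le(\log^2r+O(1))/r^2$, as required.
\end{proof}

\begin{Rem}
For $f(0)>0$, the metric adjusted skew information of Hansen (2008) is $I^f_\rho(A)=\frac{f(0)}2g^f_\rho(i[\rho,A],i[\rho,A])$. Gibilisco et al.\ (2009) proved that $I^f\le I^{\rm Bures}\le I^f/(2f(0))$, with optimal constant. So Theorem \ref{main} describes how far Luo's constant $2$ can be lowered by a metric adjusted skew information of the form $-\sum_{j=1}^r\Tr([\varphi_j(\rho),A][\chi_j(\rho),A])$.
\end{Rem}

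\section{Concluding remarks}

In the lower bound, monotonicity entered through the positivity of $w$. If this is given up, the Fej\'er-Korovkin kernel can be replaced by the Dirichlet kernel, and the convergence becomes much faster.

\begin{Prop}\label{free}
For every $r$ there are functions $\varphi_1,\dots,\varphi_r$ such that the form $g$ induced by the pairs $(\varphi_j,\overline{\varphi_j})$ satisfies, on every $\cd^1_n$,
$$
|g_\rho(A,A)-g^{\rm Bures}_\rho(A,A)|\le Ce^{-\sqrt r/4}\,g_\rho^{\rm Bures}(A,A),
$$
where $C$ is an absolute constant.
\end{Prop}
\begin{proof}
Let $L=\sqrt r$, $b_j=2\pi j/L$ and $w(u)=L^{-1}\sum_{|j|<r}\cos(b_ju)$. The right side of (\ref{spiral}) defines a form $g$ of the required type. Its functions $K$ and $Q$ are $K[w]$ and $L^{-1}\sum_{|j|<r}\gamma(ib_j)\cos(b_jt)$.

Evaluating (\ref{gamma}) at $t=0$ shows that $\gamma(ib)$ is the Fourier transform of $Q_{\rm Bures}$. By Poisson summation,
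$$
Q(t)-Q_{\rm Bures}(t)=\sum_{m\ne0}Q_{\rm Bures}(t+mL)-\frac1L\sum_{|j|\ge r}\gamma(ib_j)\cos(b_jt).
$$
Since $Q_{\rm Bures}(t)=O(e^{-|t|/4})$ and $\gamma(ib)=O(e^{-|b|})$, the modulus of the right side is at most $\eta\cosh(t/4)$, with $\eta=O(e^{-\sqrt r/4})$. By (\ref{green}) and Example \ref{basic},
$$
|K(t)-K_{\rm Bures}(t)|\le\tfrac{16}3\eta\,(\cosh(t/2)-\cosh(t/4))\le\tfrac43\eta\,K_{\rm Bures}(t).
$$
The same relative bound then holds for the quadratic forms.
\end{proof}

By Theorem \ref{main}, these metrics are not monotone when $r$ is large.

The constant in Theorem \ref{main} refers to complex-valued pairs. For real-valued pairs the lower bound holds unchanged, while our examples use $2r-1$ real functions. So for $r$ real pairs the least distortion exceeds $1$ by between $1-o(1)$ and $4+o(1)$ times $(\log r/r)^2$. We have not determined the constant in that case. We also do not know whether the lower bound of Theorem \ref{cov} holds without covariance.

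\section*{References}

\quad Acz\'el, J. (1966). {\it Lectures on Functional Equations and Their Applications}, Academic Press, New York.

Andersson, J.-E. (1980). Optimal quadrature of $H^p$ functions, {\it Mathematische Zeitschrift}, {\bf 172}, 55--62.

Bhatia, R. (1997). {\it Matrix Analysis}, Springer-Verlag, New York.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions, {\it Arkiv f\"or Matematik}, {\bf 4}, 99--157.

Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory, {\it Expositiones Mathematicae}, {\bf 23}, 23--45.

Gibilisco, P., Imparato, D. and Isola, T. (2009). Inequalities for quantum Fisher information, {\it Proceedings of the American Mathematical Society}, {\bf 137}, 317--327, [math-ph/0702058].

Gibilisco, P. and Isola, T. (2003). Wigner-Yanase information on quantum state space: the geometric approach, {\it Journal of Mathematical Physics}, {\bf 44}, 3752--3762.

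Gibilisco, P. and Isola, T. (2004). On the characterisation of paired monotone metrics, {\it Annals of the Institute of Statistical Mathematics}, {\bf 56}, 369--381, [math/0303059].

Grasselli, M.R. (2004). Duality, monotonicity and the Wigner-Yanase-Dyson metrics, {\it Infinite Dimensional Analysis, Quantum Probability \& Related Topics}, {\bf 7}, 215--232, [math-ph/0212022].

Hansen, F. (2008). Metric adjusted skew information, {\it Proceedings of the National Academy of Sciences of the USA}, {\bf 105}, 9909--9916, [math-ph/0607049].

Hasegawa, H. (2003). Dual geometry of the Wigner-Yanase-Dyson information content, {\it Infinite Dimensional Analysis, Quantum Probability \& Related Topics}, {\bf 6}, 413--430.

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of information geometry, II, {\it Quantum Communication, Computing and Measurement}, 109--118, Plenum Press, New York.

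Hiai, F., Kosaki, H., Petz, D. and Ruskai, M.B. (2013). Families of completely positive maps associated with monotone metrics, {\it Linear Algebra and its Applications}, {\bf 439}, 1749--1791, [arXiv:1212.1337].

Humphreys, J.E. (1972). {\it Introduction to Lie Algebras and Representation Theory}, Springer-Verlag, New York.

Jen\v cov\'a, A. (2003). Flat connections and Wigner-Yanase-Dyson metrics, {\it Reports on Mathematical Physics}, {\bf 52}, 331--351, [math-ph/0307057].

Kolountzakis, M.N. and R\'ev\'esz, Sz.Gy. (2006). Tur\'an's extremal problem for positive definite functions on groups, {\it Journal of the London Mathematical Society}, {\bf 74}, 475--496.

Landau, H.J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions, {\it Acta Mathematica}, {\bf 117}, 37--52.

Luo, S. (2004). Wigner-Yanase skew information vs.\ quantum Fisher information, {\it Proceedings of the American Mathematical Society}, {\bf 132}, 885--890.

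Petz, D. (1996). Monotone metrics on matrix spaces, {\it Linear Algebra and its Applications}, {\bf 244}, 81--96.

Sugihara, M. (1997). Optimality of the double exponential formula -- functional analysis approach, {\it Numerische Mathematik}, {\bf 75}, 379--395.

\end{document}
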